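# Testing Conditional Mean Independence on Every Complete Riemannian Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, You, Liu and Wang (2026) derived the null limit of the Manifold Martingale Difference Divergence (MMDD) under curvature restrictions and a root-$n$ expansion of the sample Fréchet mean. This paper removes both assumptions. The statistic has to change, since we show that it can diverge under a smooth null law on the sphere. We minimize it over the near-minimizers of the empirical Fréchet function. Under moment conditions, the resulting wild bootstrap test is asymptotically valid on every complete Riemannian manifold. If the Fréchet mean is unique and the kernel has effective dimension $D\gg(\log n)^2$, the statistic is equivalent under the null to the one that knows the mean. Its limit is then normal and the size is exact. The threshold $(\log n)^2$ is sharp. On the sphere with a $D$-valued covariate, the optimal squared separation is of order $\{\sqrt D+\min(D,\log n)\}/n$, and the test attains it.

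## 1. Introduction

Directions, shapes and covariance matrices take values in manifolds, and their regression on a covariate $X$ is described by the conditional Fréchet mean (Petersen & Müller, 2019). Before fitting such a model, one wants to know whether this mean depends on $X$ at all.

In linear spaces the question can be tested with the martingale difference divergence (Shao & Zhang, 2014; Lee et al., 2020) or with a kernel of shrinking bandwidth (Zheng, 1996). Zeng et al. (2026) carried the first approach to manifolds by taking logarithms at the sample Fréchet mean. Their main result, Theorem 2.6, is a weighted chi-squared null limit for a fixed kernel. It assumes bounded nonpositive curvature or a diameter restriction, and an asymptotically linear sample mean. The first condition excludes laws with full support on a sphere. The second excludes smeary means, which converge more slowly than $n^{-1/2}$ (Eltzner & Huckemann, 2019).

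Other recent tests concern global Fréchet regression (Song et al., 2026) or use a partition of the covariate space (He et al., 2026). Cai et al. (2026) treat bounded metric spaces under rate conditions on the fitted means. Their local alternatives have excess loss of order $n^{-1/2}$, which in Euclidean space is a mean shift of order $n^{-1/4}$.

Minimizing a test statistic over a nuisance parameter is an established idea (Stock & Wright, 2000; Jun & Pinkse, 2009; Bull & Nickl, 2013). The closest exact null limits assume local identification. Li et al. (2026) require twice differentiable moment functions and a full-rank derivative, and Dovonon & Gospodinov (2024) obtain a normal limit under second-order identification. On a general manifold the logarithm is discontinuous, and the mean need not be identified to any finite order. To handle this we use semiconcavity of the squared distance, as do Lytchak & Huckemann (2025) and Nakabayashi (2026). The latter proves equicontinuity of the empirical logarithm when the Fréchet function is $C^{1,\alpha}$. We assume no such smoothness, because near-minimality supplies enough.

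The paper makes four contributions. (1) We find the null behavior of a profiled MMDD statistic with no condition on curvature, cut loci, Hessians or the rate of the sample mean. (2) We prove that its wild bootstrap test is valid for every null law satisfying moment conditions, and exact above effective dimension $(\log n)^2$ when the mean is unique. (3) We show that this threshold is sharp and that no valid test has a better detection rate. (4) We extend the limit of the original statistic beyond the curvature assumption, correct its centering, and show that it can fail for smeary means.

Section 2 defines the statistic and gives its limits, and Section 3 calibrates it. Section 4 contains the counterexample and the lower bounds. Section 5 discusses limitations. Proofs are in Appendix A.

## 2. Profiled Manifold Martingale Difference Divergence

### 2.1. Preliminaries

Let $(\mathcal M,d)$ be a smooth, connected, complete Riemannian manifold of dimension $m$. Let $\mathrm{Log}_\omega y$ be any jointly Borel choice of the initial velocity of a minimizing geodesic that runs from $\omega$ to $y$ in unit time. Through a fixed smooth isometric embedding, we regard all tangent vectors as elements of one Euclidean space.

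We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(X,Y)\in\mathbb R^p\times\mathcal M$. A prime marks an independent copy, and $\mathbb E_n$ is the sample average. Fix $o\in\mathcal M$ and put
$$R=R(Y)=1+d(o,Y),\qquad f_y(\omega)=\tfrac12d^2(\omega,y),\qquad F=\mathbb Ef_Y,\qquad \hat F=\mathbb E_nf_Y.$$
We always assume $\mathbb ER^2<\infty$. Minimizers of $F$ are Fréchet means, and $\hat\mu$ is a measurable minimizer of $\hat F$. As in Zeng et al. (2026), but allowing several means, we test
$$H_0:\quad \mathbb E(\mathrm{Log}_\mu Y\mid X)=0\ \text{ a.s. for some Fréchet mean }\mu .$$
Under $H_0$, $\mu$ denotes such a mean. Otherwise it denotes any Fréchet mean.

### 2.2. Test Statistic

Let $K(x-x')$ be a continuous positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. Write
$$K_x=K(x-\cdot),\qquad \psi_\omega(Z)=\mathrm{Log}_\omega Y\otimes K_X,\qquad g(\omega)=\mathbb E\psi_\omega(Z),$$
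$$H_\omega(Z,Z')=\langle\psi_\omega(Z),\psi_\omega(Z')\rangle=\langle\mathrm{Log}_\omega Y,\mathrm{Log}_\omega Y'\rangle K(X-X').$$
The MMDD at base point $\omega$ is $\mathbb EH_\omega=\|g(\omega)\|^2$. Its estimator, multiplied by $n$, is
$$U_n(\omega)=\frac1{n-1}\sum_{i\ne j}H_\omega(Z_i,Z_j).$$
The statistic of Zeng et al. (2026) is $U_n(\hat\mu)$.

**Definition 2.1** (Profiled MMDD statistic). Let $\mathcal N_n$ be a deterministic maximal $n^{-2}$-separated subset of $\mathcal M$, and let $\epsilon_n=n^{-1/2}\log n$. Set
$$\hat{\mathcal C}_n=\Big\{\omega\in\mathcal N_n:\hat F(\omega)\le\min_{\mathcal N_n}\hat F+\epsilon_n\Big\},\qquad T_n=\min_{\omega\in\hat{\mathcal C}_n}U_n(\omega).$$

**Proposition 2.2.**

1. *If one point minimizes $\mathbb E(f_Y\mid X=x)$ for almost every $x$, then $H_0$ holds.*
2. *If the spectral measure of $K$ has full support, then $g(\omega)=0$ if and only if $\mathbb E(\mathrm{Log}_\omega Y\mid X)=0$ a.s.*

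### 2.3. Asymptotic Properties

The manifold is fixed. The law of $Z$, the dimension $p$ and the kernel may vary with $n$. Put $\bar H(Z,Z')=RR'|K(X-X')|$ and
$$\sigma_n^2=2\mathbb EH_\mu^2,\qquad \Omega_n=\{\omega:F(\omega)\le\min F+2\epsilon_n\},$$
$$\lambda_n=\sup_{\|f\|_{\mathcal H}\le1}\mathbb E\{R^2f(X)^2\},\qquad \kappa_n=\min\{\lambda_n\log n,\ 1+K(0)\}.$$

**Assumption 2.3.** $K(0)^2=o(n/\log^4n)$, and for a constant $B$,
$$\mathbb ER^4\le B,\qquad \mathbb E\big[\{\mathbb E(\bar H^2\mid Z)\}^2\big]\le B,\qquad \mathbb E\bar H^4\le Bn,\qquad \sigma_n\ge1/B.$$

**Assumption 2.4.** $\operatorname{diam}\Omega_n\to0$.

For a fixed law, Assumption 2.4 says only that the Fréchet mean is unique. Assumption 2.3 scales the kernel so that $\sigma_n\asymp1$, and we call $\lambda_n^{-2}$ the effective dimension. For a fixed law with nonconstant $Y$, it holds in both usual regimes.

- **Fixed kernel.** It suffices that $K(0)>0$ and $\mathbb ER^4<\infty$.
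- **Shrinking bandwidth.** Let $K(z)=h^{-p/2}K_0(z/h)$, with $K_0$ Gaussian or Laplace and $h\to0$. It suffices that $X$ has a bounded density $\pi$, that $\mathbb E(R^4\mid X)$ is bounded, and that $h^{-p}=o(n/\log^4n)$.

In the second case a change of variables gives $\mathbb E(\bar H^2\mid Z)\le CR^2$ and $\mathbb E\bar H^4\le Ch^{-p}$. Also $\sigma_n^2\to2\int K_0^2\int\|\Sigma(x)\|_F^2\,\pi(x)^2dx>0$, where $\Sigma(x)$ is the conditional second moment matrix of $\mathrm{Log}_\mu Y$. Finally, $\lambda_n\le C\int K=O(h^{p/2})$.

Write $\xi_n(\omega)=\sqrt n\{\mathbb E_n\psi_\omega-g(\omega)\}$ and $\tau=K(0)\,\mathbb Ed^2(\mu,Y)$.

**Theorem 2.5.** *Let Assumption 2.3 and $H_0$ hold. Then $T_n\le U_n(\mu)+o_p(1)$. If Assumption 2.4 also holds, then*
$$T_n=U_n(\mu)+O_p(\kappa_n)+o_p(1),$$
*and the following conclusions hold.*

1. *If $\lambda_n\log n\to0$, then $T_n/\sigma_n\xrightarrow{d}\mathcal N(0,1)$.*
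2. *If the law and the kernel are fixed, then*
$$T_n=\min_{\omega\in\hat{\mathcal C}_n}\|\xi_n(\mu)+\sqrt n\,g(\omega)\|^2-\tau+o_p(1).$$
*If moreover $g$ has an injective derivative $\dot g$ at $\mu$, then $T_n\xrightarrow{d}\min_u\|\xi+\dot gu\|^2-\tau$, where $\xi$ is centered Gaussian with the covariance of $\psi_\mu$.*

In the bandwidth regime above, the normal limit therefore holds for every null law with a unique mean whenever
$$(\log n)^2\ll h^{-p}\ll n/\log^4n .$$

For the original statistic, the curvature assumption can be replaced by differentiability in mean. As in Zeng et al. (2026), second moments suffice.

**Theorem 2.6.** *Fix the law and the kernel, and let $H_0$ hold. Suppose that $\mathrm{Log}_\mu\hat\mu=A^{-1}\mathbb E_n\mathrm{Log}_\mu Y+o_p(n^{-1/2})$ for an invertible $A$, and that $\omega\mapsto\mathbb E(\mathrm{Log}_\omega Y\mid X)$ is differentiable at $\mu$ as a map into $L^1$. Then*
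$$U_n(\hat\mu)\xrightarrow{d}\sum_\nu\gamma_\nu G_\nu^2-\tau ,$$
*where the $G_\nu$ are independent standard normal variables and the $\gamma_\nu$ are the covariance eigenvalues of $\psi_\mu+\dot gA^{-1}\mathrm{Log}_\mu Y$.*

By dominated convergence, the differentiability holds on Hadamard manifolds of bounded curvature, and whenever $Y$ has compact support avoiding the cut locus of $\mu$. The constant $-\tau$ is missing from the limit printed in Zeng et al. (2026). To see that it is needed, take $\mathcal M=\mathbb R$ and $K\equiv1$: every $\gamma_\nu$ is zero, while $U_n(\hat\mu)$ is minus the sample variance.

We measure departure from $H_0$ by
$$\Delta_n=n\inf_{\omega\in\Omega_n}\|g(\omega)\|^2 .$$

**Theorem 2.7.** *Let Assumption 2.3 hold.*

1. *If $\Delta_n/(1+\kappa_n)\to\infty$, then $T_n\xrightarrow{p}\infty$. This covers every fixed alternative to $H_0$ when $K$ is fixed and its spectral measure has full support.*
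2. *If Assumption 2.4 holds, $\lambda_n\log n\to0$ and $\Delta_n=O(1)$, then $T_n\ge\Delta_n+\sigma_nN_n$ for some $N_n\xrightarrow{d}\mathcal N(0,1)$.*

For a fixed kernel $\kappa_n$ is bounded, so the detection rate for $\|g\|$ is $n^{-1/2}$.

## 3. Wild Bootstrap Test

Fix $\alpha\in(0,1)$. The test has three steps.

1. **Perturb.** Independently of the data, draw i.i.d. $\eta_i$ from a fixed law with mean zero, variance one and a finite fourth moment. Form
$$U_n^*(\omega)=\frac1{n-1}\sum_{i\ne j}\eta_i\eta_jH_\omega(Z_i,Z_j).$$
2. **Calibrate.** Let $q_n^*(\omega)$ be the conditional $(1-\alpha)$-quantile of $U_n^*(\omega)$.
3. **Decide.** Reject $H_0$ if $U_n(\omega)>q_n^*(\omega)$ for every $\omega\in\hat{\mathcal C}_n$.

**Theorem 3.1.** *Under Assumption 2.3 and $H_0$, $\limsup_n\Pr(\text{reject})\le\alpha$. If also Assumption 2.4 holds and $\lambda_n\log n\to0$, then $\Pr(\text{reject})\to\alpha$.*

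Since the law may vary with $n$, the first bound is uniform over null laws satisfying Assumption 2.3 with a given $B$. These include laws with several Fréchet means.

**Theorem 3.2.** *Let Assumption 2.3 hold.*

1. *If $\Delta_n/(1+\kappa_n)\to\infty$, then $\Pr(\text{reject})\to1$.*
2. *If Assumption 2.4 holds and $\lambda_n\log n\to0$, then, with $\Phi$ the standard normal distribution function,*
$$\Pr(\text{reject})\ge\Phi\{\Delta_n/\sigma_n-\Phi^{-1}(1-\alpha)\}-o(1).$$

## 4. Examples and Sharpness

### 4.1. Data generating processes

Let $\mathcal M=\mathbb S^2$, with normalized surface measure $dy$. Write $\omega=(\omega_1,v,u)$ and $o=(1,0,0)$. Both examples are built by prescribing the conditional Fréchet functions.

**Proposition 4.1.** *There is a linear map $\mathcal D$ from $C^\infty(\mathbb S^2)$ to smooth functions of integral zero such that $\|\mathcal D\Psi\|_\infty\le C\|\Psi\|_{C^6}$ and*
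$$\int f_y(\omega)\{1+\mathcal D\Psi(y)\}\,dy=\Psi(\omega)+\text{constant}.$$

**Example 1: A smeary mean.** Let $X$ be uniform on $\{-1,1\}$. Given $X=x$, let $Y$ have density $1+c_0\mathcal D\Psi_x$, where
$$\Psi_x(\omega)=(u-xv^2)^2+(1-\omega_1)^2$$
and $c_0>0$ is small enough that the densities lie in $[1/2,3/2]$. Both conditional laws have the unique Fréchet mean $o$.

**Example 2: A covariate with $D$ values.** Let $X$ be uniform on $\{1,\dots,D\}$, where $D\to\infty$ and $D=o(n/\log^4n)$. Take $K(z)=\sqrt D\,(1-|z|)_+$. The vectors $D^{-1/4}K_x$ are orthonormal, so
$$\|g(\omega)\|^2=D^{-1/2}\,\mathbb E|\mathbb E(\mathrm{Log}_\omega Y\mid X)|^2,\qquad\lambda_n\asymp D^{-1/2},\qquad\kappa_n\asymp\frac{\min(D,\log n)}{\sqrt D}.$$
Let $\mathcal P_n$ consist of the laws with smooth conditional densities in $[1/2,3/2]$ and $\operatorname{diam}\Omega_n\le n^{-1/100}$. Every sequence of such laws satisfies Assumptions 2.3 and 2.4. Let $\mathcal P_n^0\subset\mathcal P_n$ consist of those whose conditional Fréchet means are unique and equal.

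### 4.2. Results

**Theorem 4.2.** *In Example 1, fix a kernel with $|K(2)|<K(0)$, such as a Gaussian kernel. Then $U_n(\hat\mu)\xrightarrow{p}\infty$ and $\Pr\{U_n(\hat\mu)>q_n^*(\hat\mu)\}\to1$, although $H_0$ holds.*

**Theorem 4.3.** *In Example 2 there is a constant $c>0$ with the following properties.*

1. *Along some sequence of laws in $\mathcal P_n^0$, $T_n\le U_n(\mu)-c\kappa_n+o_p(1)$.*
2. *Let $r_n>0$ satisfy $r_n\le c\kappa_n$ or $r_n\to0$. For any tests $\varphi_n$ and all large $n$, there is $P_n\in\mathcal P_n$ with $\Delta_n\ge r_n$ and*
$$\mathbb E_{P_n}\varphi_n\le\sup_{P\in\mathcal P_n^0}\mathbb E_P\varphi_n+o(1).$$

In this example $U_n(\mu)/\sigma_n$ is asymptotically standard normal under $H_0$ (Lemma A.5). Hence $T_n/\sigma_n$ has that limit along all null sequences **if and only if** $D/(\log n)^2\to\infty$. When this condition fails, no valid test has the power in Theorem 3.2(2).

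Theorems 3.2(1) and 4.3(2) also identify $1+\kappa_n$ as the optimal detection order for $\Delta_n$. For $\inf_{\Omega_n}\mathbb E|\mathbb E(\mathrm{Log}_\omega Y\mid X)|^2$, this order is
$$\frac{\sqrt D+\min(D,\log n)}{n}.$$

## 5. Conclusion and Discussion

After profiling, the MMDD has a null theory that needs neither curvature bounds nor a limit theorem for the Fréchet mean. The cost of not knowing the mean is of order $\kappa_n$ in the worst case, and it vanishes above effective dimension $(\log n)^2$.

Some limitations remain. With a fixed kernel the test can be conservative. The results for $T_n$ use fourth moments, which Zeng et al. (2026) assume only for their bootstrap. The search involves $O(n^{2m})$ points, and we have not studied finite-sample performance. Finally, $H_0$ is a first-order condition. On a general manifold, equality of the conditional Fréchet means implies it, but we do not claim the converse.

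## A. Appendix

Constants $c,C$ do not depend on $n$ and may change from line to line.

### A.1. The Logarithm near a Fréchet Mean

**Lemma A.1.** *Let $\mathcal K\subset\mathcal M$ be compact, $\omega,\omega'\in\mathcal K$ and $\epsilon\ge0$. Let $Q$ be a law with finite second moment. If $\omega$ minimizes $\int f_y\,dQ$ to within $\epsilon$ on the unit ball about $\omega$, then*
$$\int|\mathrm{Log}_{\omega'}y-\mathrm{Log}_\omega y|\,dQ\le C_{\mathcal K}\{d(\omega,\omega')+\sqrt\epsilon\}\int R\,dQ .$$

*Proof.* Choose $r_0\le1/10$ below one tenth of the injectivity radius on the unit neighborhood of $\mathcal K$. Use normal coordinates $|v|\le r_0$ at $\omega$. All constants are uniform in $\omega$ by compactness. Let $a_y(v)\in\mathbb R^m$ represent the covector $\langle\mathrm{Log}_vy,\cdot\rangle$. Then $|a_y|\le CR$ and $\mathrm{Log}_vy=\Gamma(v)a_y(v)$ for a smooth injective matrix $\Gamma$.

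Let $z$ lie at time $t=c/R(y)<1$ on the chosen geodesic from $v$ to $y$, with $c$ so small that $d(v,z)\le r_0$. The triangle and Cauchy–Schwarz inequalities give
$$f_y(w)\le f_z(w)/t+f_y(z)/(1-t),$$
with equality at $w=v$. On the coordinate ball $f_z$ has bounded second derivatives, and its differential at $v$ is $-ta_y(v)$. Therefore
$$f_y(w)\le f_y(v)-a_y(v)\cdot(w-v)+C_0R|w-v|^2.\tag{1}$$

Define
$$\phi_y(v)=C_0R|v|^2-f_y(v)+f_y(0)-a_y(0)\cdot v,\qquad b_y(v)=2C_0Rv+a_y(v)-a_y(0).$$
By (1), $\phi_y$ is convex with subgradient $b_y(v)$ at $v$, and $\phi_y\ge\phi_y(0)=0$.

Let $\mathcal V$ consist of the $2m$ signed coordinate vectors of length $2\sqrt m$. The convex hull of $r\mathcal V$ contains the ball of radius $2r$. Stepping a distance $r$ from $v$ in the direction $b_y(v)$ gives, for $2\sqrt m\,r\le r_0$,
$$\sup_{|v|\le r}|b_y(v)|\le\frac1r\sum_{e\in\mathcal V}\phi_y(re)\le\sum_{e\in\mathcal V}b_y(re)\cdot e.\tag{2}$$
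The linear terms cancel in the middle sum. By near-minimality, the middle expression therefore has $Q$-integral at most $C(r\int R\,dQ+\epsilon/r)$.

Taking $r=d(\omega,\omega')+\sqrt\epsilon$ proves the claim when $0<2\sqrt m\,r\le r_0$. The case $r=0$ is trivial, and for larger $r$ the bound $|\mathrm{Log}|\le CR$ suffices. ∎

### A.2. Proof of Proposition 2.2

A common conditional minimizer $\mu$ minimizes $F$. Center the coordinates at $\mu$. By (1), $0\le-\mathbb E\{a_Y(0)\mid X\}\cdot w+C_0\mathbb E(R\mid X)|w|^2$ for all small $w$. Thus the linear term vanishes, proving part 1.

By Bochner's theorem, $\|g(\omega)\|^2$ is the integral of the continuous function $t\mapsto|\mathbb E(e^{it\cdot X}\mathrm{Log}_\omega Y)|^2$ against the spectral measure. Uniqueness of Fourier transforms gives part 2, as in Zeng et al. (2026). ∎

### A.3. Proof of Theorem 2.5

Put $\mathcal C_n=(\mathcal N_n\cap\Omega_n)\cup\{\mu\}$, and choose $\mu_n\in\mathcal N_n$ within $n^{-2}$ of $\mu$. Let $V_n(\omega)$ be $U_n(\omega)$ with $\psi_\omega$ replaced by $\psi_\omega-g(\omega)$. Expanding inner products gives
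$$U_n(\omega)=V_n(\omega)+2\sqrt n\langle\xi_n(\omega),g(\omega)\rangle+n\|g(\omega)\|^2,\tag{3}$$
$$\|\xi_n(\omega)\|^2=\tfrac{n-1}nV_n(\omega)+\mathbb E_n\|\psi_\omega-g(\omega)\|^2.\tag{4}$$
Write $s(\omega)=\sqrt n\|g(\omega)\|$ and $\zeta_n=\max_{\mathcal C_n}|\langle\xi_n(\omega),g(\omega)\rangle|/\|g(\omega)\|$, with $0/0=0$. On $\mathcal C_n$,
$$U_n(\omega)\ge V_n(\mu)-\max_{\mathcal C_n}|V_n-V_n(\mu)|+s(\omega)^2-2\zeta_ns(\omega).\tag{5}$$

We use Lemmas A.2–A.5 below. Lemmas A.2 and A.3 give $T_n\le U_n(\mu_n)=U_n(\mu)+o_p(1)$ with probability tending to one. Under $H_0$ we have $V_n(\mu)=U_n(\mu)$. Since $s^2-2\zeta_ns\ge-\zeta_n^2$, inequality (5) and Assumption 2.4 give
$$T_n\ge U_n(\mu)-\zeta_n^2-o_p(1).$$
Lemma A.4 yields the general expansion, and Lemma A.5 yields part 1.

For part 2, apply (4) to $\psi_\omega-\psi_\mu$. The off-diagonal term is uniformly $o_p(1)$ by Lemma A.3. For the diagonal term, $\max_{\mathcal C_n}\|g\|\to0$ by Lemma A.1, and
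$$\mathbb E_n\|\psi_\omega-\psi_\mu\|^2\le C\{\mathbb E_nR^4\cdot\mathbb E_n|\mathrm{Log}_\omega Y-\mathrm{Log}_\mu Y|\}^{1/2}=o_p(1)$$
uniformly by (7) below. Hence $\max_{\mathcal C_n}\|\xi_n(\omega)-\xi_n(\mu)\|=o_p(1)$. By (3) and (4), uniformly on $\mathcal C_n$,
$$U_n(\omega)=\|\xi_n(\mu)+\sqrt ng(\omega)\|^2-\tau+o_p(1)\{1+s(\omega)\}.$$
Now $\xi_n(\mu)=O_p(1)$ and $s(\mu_n)\to0$. So both $U_n$ and the squared norm are minimized over $\hat{\mathcal C}_n$ at points with $s=O_p(1)$, which proves the representation.

If $\dot g$ is injective, those points lie within $O_p(n^{-1/2})$ of $\mu$. By Lemma A.2, $\hat{\mathcal C}_n$ contains all net points within any fixed multiple of $n^{-1/2}$ of $\mu$, with probability tending to one. The minimum is therefore $\min_u\|\xi_n(\mu)+\dot gu\|^2+o_p(1)$, and the Hilbert space central limit theorem finishes the proof. ∎

The next four lemmas use only Assumption 2.3.

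**Lemma A.2.** *A fixed compact ball $\mathcal K$ contains the unit neighborhood of $\Omega_n$, and $|\mathcal C_n|\le Cn^{2m}$. The oscillation $\delta_n$ of $\hat F-F$ on $\mathcal K$ satisfies $\mathbb E\delta_n\le Cn^{-1/2}$. With probability tending to one,*
$$\mu_n\in\{\omega\in\mathcal N_n:F(\omega)\le\min F+\epsilon_n/2\}\subset\hat{\mathcal C}_n\subset\mathcal C_n .$$

*Proof.* We have $f_y(\omega)-f_y(o)\ge\frac12d^2(o,\omega)-d(o,\omega)R(y)$, and $\mathbb E_nR\le B^{1/4}+1$ with probability tending to one. This confines $\Omega_n$, and on that event $\hat{\mathcal C}_n$, to a fixed ball. Enlarge it to obtain $\mathcal K$. A volume bound controls $|\mathcal C_n|$.

On $\mathcal K$, $f_y$ is $CR(y)$-Lipschitz. The bracketing maximal inequality for Lipschitz families therefore bounds $\mathbb E\delta_n$ (van der Vaart & Wellner, 1996, Theorems 2.7.11 and 2.14.2). Since $F(\mu_n)-\min F=O(n^{-2})$, the inclusions hold for large $n$ when also $\delta_n\le\epsilon_n/2$. ∎

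Define
$$\rho_n^2(\omega,\omega')=\frac1{n(n-1)}\sum_{i\ne j}(H_\omega-H_{\omega'})^2(Z_i,Z_j),\qquad\hat w_i=\frac1{n-1}\sum_{j\ne i}\bar H^2(Z_i,Z_j).$$

**Lemma A.3.** *Let $\tilde V_n(\omega)$ be $V_n(\omega)$ with $\psi_\omega-\psi_\mu$ in place of $\psi_\omega$. Then*
$$\mathbb E\max_{\omega\in\mathcal C_n}\big\{|V_n(\omega)-V_n(\mu)|+|\tilde V_n(\omega)|+\rho_n(\omega,\mu)\big\}\le C(\operatorname{diam}\Omega_n)^{1/4}+o(1).$$
*Moreover, $\rho_n(\mu_n,\mu)$ and $U_n(\mu_n)-U_n(\mu)$ are $o_p(1)$.*

*Proof.* Conditioning on $Z_1$ gives $\mathbb E\hat w_1^2\le B+Bn/(n-1)\le3B$. For $\omega,\omega'\in\mathcal C_n$ put $\ell_i=|\mathrm{Log}_\omega Y_i-\mathrm{Log}_{\omega'}Y_i|/R_i\le C$. Then $|H_\omega-H_{\omega'}|(Z_i,Z_j)\le C\bar H(Z_i,Z_j)(\ell_i+\ell_j)$, so
$$\rho_n^2(\omega,\omega')\le C\,\mathbb E_n(\hat w\ell^2)\le C(\mathbb E_n\hat w^2\cdot\mathbb E_n\ell)^{1/2}.\tag{6}$$
Apply Lemma A.1 to the empirical law with $\epsilon=2\epsilon_n+\delta_n$:
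$$\mathbb E_n|\mathrm{Log}_\omega Y-\mathrm{Log}_{\omega'}Y|\le C\,\mathbb E_nR\cdot(1+\delta_n/\epsilon_n)\{d(\omega,\omega')+\sqrt{\epsilon_n}\}.\tag{7}$$
Thus, simultaneously for all pairs,
$$\rho_n(\omega,\omega')\le\Lambda_n\{d(\omega,\omega')+\sqrt{\epsilon_n}\}^{1/4},$$
where $\mathbb E\Lambda_n\le C$ by Hölder's inequality. This proves the claim for $\rho_n$.

For a symmetric kernel, the expected norms of a vector-valued U-statistic and of its decoupled version are comparable up to absolute constants (de la Peña & Giné, 1999, Theorem 3.1.1). Decouple, symmetrize in each argument, and recouple. With independent random signs $\varepsilon_i$, this gives
$$\mathbb E\max_{\mathcal C_n}|V_n(\omega)-V_n(\mu)|\le C\,\mathbb E\max_{\mathcal C_n}\Big|\frac1{n-1}\sum_{i\ne j}\varepsilon_i\varepsilon_j(H_\omega-H_\mu)(Z_i,Z_j)\Big|.$$
A Rademacher chaos of order two has exponential Orlicz norm at most a constant times its $L^2$ norm (ibid., Corollary 3.2.6). Given the data, the expected maximum of $N$ increments of $\rho_n$-length at most $\rho$ is therefore at most $C\rho\log(1+N)$.

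Let $r=\operatorname{diam}\Omega_n+\sqrt{\epsilon_n}$. Chain from $\mu$ through $2^{-j}r$-nets of $\mathcal C_n$, which have size at most $C2^{jm}$. Stop at the first $j$ with $2^{-j}r\le\sqrt{\epsilon_n}$, and join each point of $\mathcal C_n$ to the last net. The conditional expected maximum is at most
$$C\Lambda_n\Big\{\sum_{j\ge1}j(2^{-j}r)^{1/4}+\epsilon_n^{1/8}\log n\Big\}.$$
This proves the claim for $V_n$. The kernels defining $\tilde V_n$ obey the same increment bound and vanish at $\mu$, so the same argument applies.

For the pair $(\mu,\mu_n)$, Lemma A.1 with the population law and $\epsilon=0$ gives $\mathbb E_n\ell=O_p(n^{-2})$. Hence $\rho_n(\mu_n,\mu)=o_p(1)$ by (6). Since $\max_i\hat w_i^2=O_p(n)$,
$$|U_n(\mu_n)-U_n(\mu)|\le Cn\max_i\hat w_i^{1/2}\,\mathbb E_n\ell=O_p(n^{-3/4}).\qquad∎$$

**Lemma A.4.** *$V_n(\mu)=O_p(1)$, $\max_{\mathcal C_n}\|\xi_n\|^2=O_p\{1+K(0)\}$, and $\zeta_n^2=O_p(\kappa_n)+o_p(1)$.*

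*Proof.* Degeneracy gives $\mathbb EV_n(\mu)^2\le4\mathbb EH_\mu^2\le C$. By (4) and Lemma A.3, $\mathbb E\zeta_n^2\le\mathbb E\max_{\mathcal C_n}\|\xi_n\|^2\le C\{1+K(0)\}$.

Lemma 8 of Chernozhukov et al. (2015) states that, for independent vectors $(W_{il})_{l\le N}$ with $N\ge2$,
$$\mathbb E\max_l\Big|\sum_i(W_{il}-\mathbb EW_{il})\Big|\le C\Big(\log N\cdot\max_l\sum_i\mathbb EW_{il}^2\Big)^{1/2}+C\big(\mathbb E\max_{i,l}W_{il}^2\big)^{1/2}\log N.$$
Apply it to $\langle\psi_\omega(Z_i),g(\omega)\rangle/\|g(\omega)\|$. These variables have second moment at most $C\lambda_n$ and modulus at most $CK(0)^{1/2}R_i$. As $\mathbb E\max_iR_i^2\le(Bn)^{1/2}$,
$$\mathbb E\zeta_n\le C(\lambda_n\log n)^{1/2}+CK(0)^{1/2}n^{-1/4}\log n .$$
The last term tends to zero. Take the smaller of the two bounds on $\mathbb E\zeta_n$. ∎

**Lemma A.5.** *Every subsequence has a further subsequence along which $\sigma_n\to\sigma>0$ and the following hold for a law $\mathcal L$ that has no atoms and whose support is an interval.*

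1. *The conditional law of $U_n^*(\mu)$ tends weakly to $\mathcal L$ in probability.*
2. *If $\|g(\mu)\|\to0$, then $V_n(\mu)\xrightarrow{d}\mathcal L$.*
3. *If $\lambda_n\to0$, then $\|g(\mu)\|\to0$ and $\mathcal L=\mathcal N(0,\sigma^2)$.*

*Proof.* We use Lindeberg replacement, as in Huang et al. (2023), and the two-copy argument of Hoeffding (1952).

**Step 1. The limit law.** Let $s_{n1}\ge s_{n2}\ge\cdots$ be the eigenvalues of $S=\mathbb E(\psi_\mu\otimes\psi_\mu)$. Then $2\sum_\nu s_{n\nu}^2=\sigma_n^2\le C$, so $s_{n\nu}\le C\nu^{-1/2}$. Pass to a subsequence with $\sigma_n\to\sigma$ and $s_{n\nu}\to s_\nu$ for each $\nu$. Split the sum at a slowly growing index and apply Lyapunov's theorem to the tail:
$$\sum_\nu s_{n\nu}(G_\nu^2-1)\xrightarrow{d}\sum_\nu s_\nu(G_\nu^2-1)+\Big(\sigma^2-2\sum_\nu s_\nu^2\Big)^{1/2}G_0 .$$
Call this law $\mathcal L$. It has no atoms and its support is an interval. Part 3 follows from $\|g(\mu)\|^2\le s_{n1}\le C\lambda_n$.

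**Step 2. Replacement.** Let $W_i$ be i.i.d. centered Hilbert space vectors with covariance $\Sigma$, and let $h$ be a bounded symmetric bilinear form with
$$\mathbb E[\{\mathbb E(h(W_1,W_2)^2\mid W_1)\}^2]\le C,\qquad\mathbb Eh(W_1,W_2)^4\le Cn .$$
By Gaussian moment identities, both quantities are at most $9C$ when either or both arguments are replaced by independent $\mathcal N(0,\Sigma)$ vectors.

Make these replacements one at a time in $(n-1)^{-1}\sum_{i\ne j}h(W_i,W_j)$. The part involving the $i$th vector is linear in it, so its first two moments given the other vectors are unchanged. Given the $i$th vector, that part is a sum of independent centered terms. Its fourth moment is therefore at most $Cn^{-4}(n^2+n\cdot n)$. By a third-order Taylor bound, all replacements together change the characteristic function at any fixed point by $O(n\cdot n^{-3/2})$.

For Gaussian $W_i$ with $\|\Sigma\|_{HS}$ bounded,
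$$\frac1{n-1}\sum_{i\ne j}\langle W_i,W_j\rangle=\|\sqrt n\,\mathbb E_nW\|^2-\operatorname{tr}\Sigma+o_p(1),$$
because $\operatorname{Var}(\mathbb E_n\|W\|^2)=2\|\Sigma\|_{HS}^2/n$.

**Step 3. Application.** Take $W=\psi_\mu-g(\mu)$ and let $h$ be the inner product. Assumption 2.3 and Jensen's inequality give the moment bounds. Since $\|\Sigma-S\|_{HS}=\|g(\mu)\|^2$, part 2 follows.

Next take $W=(\eta\psi_\mu,\eta'\psi_\mu)$ with independent multipliers, and let $h$ weight the two inner products by $t$ and $t'$. The covariance is $S\oplus S$. If $\chi_n^*$ is the conditional characteristic function of $U_n^*(\mu)$ and $\chi$ is that of $\mathcal L$, we obtain $\mathbb E\{\chi_n^*(t)\chi_n^*(t')\}\to\chi(t)\chi(t')$. The choices $t'=0$ and $t'=-t$ give $\chi_n^*(t)\to\chi(t)$ in $L^2$, proving part 1. ∎

### A.4. Proof of Theorem 2.6

We adapt the convexity argument of Pollard (1991). Use the notation of A.1 at $\mu$. By hypothesis, $\mathbb E\{b_Y(v)\mid X\}=\dot b(X)v+o(|v|)$ in $L^1$ for an integrable matrix $\dot b$. By (2), $\mathbb E|b_Y(v)|\to0$ as $v\to0$. Since $|b_Y|\le CR$, also $\mathbb E|b_Y(v)|^2\to0$.

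For bounded measurable $k$ with values in $\mathbb R$ or $\mathcal H$, set
$$M_n^k(u)=\sqrt n\,\mathbb E_n\{b_Y(u/\sqrt n)\otimes k(X)\},\qquad M^k(u)=\mathbb E\{\dot b(X)u\otimes k(X)\}.$$
Chebyshev's inequality gives $M_n^k(u)\xrightarrow{p}M^k(u)$ for each $u$. We show that the convergence is uniform on each ball $|u|\le L$.

If $k$ is an indicator, then $M_n^k$ is a monotone map. Take a finite $\delta$-net of a larger ball. Given $u$, let $e$ be the unit direction of $M_n^k(u)-M^k(u)$, and choose a net point $w$ within $\delta$ of $u+2\delta e$. Monotonicity gives
$$\delta|M_n^k(u)-M^k(u)|\le\{M_n^k(w)-M^k(u)\}\cdot(w-u)\le3\delta\{o_p(1)+C\delta\}$$
uniformly in $u$. This settles indicators, and hence simple functions. For general $k$, (2) gives
$$\sup_{|u|\le L}\|M_n^k(u)\|\le\sum_{e\in\mathcal V}M_n^{\|k\|}(Le)\cdot e\le CL\,\mathbb E\{\|\dot b(X)\|\,\|k(X)\|\}+o_p(1).$$
Approximation by simple functions in this weighted $L^1$ norm now covers $k(x)=K_x$.

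Substitute $a_Y(v)=a_Y(0)+b_Y(v)-2C_0Rv$ at $v=\mathrm{Log}_\mu\hat\mu=O_p(n^{-1/2})$. Using $g(\mu)=0$ and continuity of $\Gamma$,
$$\sqrt n\,\mathbb E_n\psi_{\hat\mu}=\sqrt n\,\mathbb E_n(\psi_\mu+\dot gA^{-1}\mathrm{Log}_\mu Y)+o_p(1).$$
The result follows from the central limit theorem and the identity
$$U_n(\hat\mu)=\tfrac n{n-1}\big\{\|\sqrt n\,\mathbb E_n\psi_{\hat\mu}\|^2-K(0)\mathbb E_nd^2(\hat\mu,Y)\big\}.\qquad∎$$

### A.5. Proof of Theorem 2.7

On $\mathcal C_n$ we have $s^2\ge\Delta_n$. In part 1, Lemma A.4 gives $\zeta_n\le\sqrt{\Delta_n}/4$ with probability tending to one. Then (5) gives $T_n\ge\Delta_n/2-O_p(1)$.

Under a fixed alternative, $g$ is nonzero at every Fréchet mean by Proposition 2.2, and continuous there by Lemma A.1. The compact sets $\Omega_n$ shrink to the set of means, so $\Delta_n\ge cn$ eventually.

In part 2, $\zeta_n=o_p(1)$ and $s^2-2\zeta_ns\ge(1-\zeta_n)s^2-\zeta_n$. By (5), $T_n\ge V_n(\mu)+\Delta_n-o_p(1)$. Apply Lemma A.5. ∎

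### A.6. Proofs of Theorems 3.1 and 3.2

It suffices to work along a subsequence from Lemma A.5. Let $q$ be the unique $(1-\alpha)$-quantile of $\mathcal L$. Conditionally on the data,
$$\mathbb E^*|U_n^*(\omega)-U_n^*(\mu)|^2\le4\rho_n^2(\omega,\mu).$$
By Lemma A.3, $q_n^*(\mu_n)\xrightarrow{p}q$. Under Assumption 2.4 we also have $\max_{\mathcal C_n}|q_n^*-q|\xrightarrow{p}0$.

Under $H_0$,
$$\Pr(\text{reject})\le\Pr\{U_n(\mu_n)>q_n^*(\mu_n)\}+o(1)\to\alpha .$$
Under Assumption 2.4, $\Pr(\text{reject})\ge\Pr(T_n>q+t)-o(1)$ for every $t>0$. Together with Theorem 2.5(1), this proves Theorem 3.1.

The conditional variance of $U_n^*(\omega)$ is at most $C\mathbb E_n\hat w$ on $\mathcal C_n$. Hence $\max_{\mathcal C_n}|q_n^*|=O_p(1)$, and Theorem 2.7(1) proves Theorem 3.2(1). For part 2, pass to a subsequence on which $\Delta_n$ converges in $[0,\infty]$. An infinite limit is covered by part 1. For a finite limit, use Theorem 2.7(2) and $q=\sigma\Phi^{-1}(1-\alpha)$. ∎

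### A.7. Proof of Proposition 4.1

By the Funk–Hecke formula, the operator with kernel $f_y(\omega)$ multiplies spherical harmonics of degree $l$ by
$$e_l=\tfrac14\int_{-1}^1\arccos^2(t)\,P_l(t)\,dt,$$
where $P_l$ is the Legendre polynomial. The Taylor series of $\arcsin$ and $\arcsin^2$ give
$$\arccos^2t=\frac{\pi^2}4-\pi\sum_{k\ge0}\frac{\binom{2k}k\,t^{2k+1}}{4^k(2k+1)}+\sum_{k\ge1}\frac{4^k\,t^{2k}}{2k^2\binom{2k}k}.$$
For $j\ge1$, the coefficient of $t^j$ thus has sign $(-1)^j$ and size of order $j^{-3/2}$.

By Rodrigues' formula, $\int_{-1}^1t^jP_l$ is nonnegative, and it vanishes when $j-l$ is odd. So the series for $e_l$ has no cancellation. Since $P_l(t)\ge1-l(l+1)(1-t)/2$, we have $\int_0^1t^jP_l\ge1/\{2(j+1)\}$ for $j\ge l(l+1)$. Summing over such $j$ with the parity of $l$ gives $|e_l|\ge cl^{-3}$ for $l\ge1$.

Let $\Psi^{(l)}$ be the degree-$l$ component of $\Psi$, and set $\mathcal D\Psi=\sum_{l\ge1}\Psi^{(l)}/e_l$. The norm bound follows from
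$$\|\Psi^{(l)}\|_\infty\le\sqrt{2l+1}\,\|\Psi^{(l)}\|_2\le Cl^{-11/2}\|\Psi\|_{C^6}.$$
The components of a smooth function decay faster than any power, so $\mathcal D\Psi$ is smooth. ∎

### A.8. Proof of Theorem 4.2

Integrating (1) shows that the mean logarithm is minus the gradient of the Fréchet function wherever that gradient exists. It also shows that $\mathbb E_n\mathrm{Log}_{\hat\mu}Y=0$.

The $\omega$-derivative of $\mathrm{Log}_\omega y$ is bounded by $C/d(y,-\omega)$. Separating a cap of radius $2\sqrt r$ about $-\omega$ gives
$$\mathbb E\sup_{d(\omega',\omega)\le r}|\mathrm{Log}_{\omega'}Y-\mathrm{Log}_\omega Y|^2\le Cr.$$
The bounded, finite-dimensional functions $\mathrm{Log}_\omega Y$ and $\psi_\omega$ thus have polynomial bracketing numbers and form Donsker classes. Uniqueness of the mean gives $\hat\mu\xrightarrow{p}o$. Consequently $\xi_n(\hat\mu)=O_p(1)$ and
$$\sqrt n\,\nabla F(\hat\mu)=\sqrt n\,\mathbb E_n\mathrm{Log}_oY+o_p(1),$$
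which has a nondegenerate normal limit in $T_o\mathbb S^2$.

Up to a constant, $F=c_0\{u^2+v^4+(1-\omega_1)^2\}$. In the coordinates $(u,v)$ near $o$, $|\partial_uF|\ge2c_0|u|$ and $|\partial_vF|\le C(|v|^3+u^2)$. The coordinates of $\hat\mu$ therefore satisfy $\hat u=O_p(n^{-1/2})$ and $1/|\hat v|=O_p(n^{1/6})$.

The Gram matrix of $K_1$ and $K_{-1}$ is nonsingular, and $\partial_u(\Psi_1-\Psi_{-1})=-4v^2$. Hence $n\|g(\hat\mu)\|^2\ge cn\hat v^4\xrightarrow{p}\infty$. The last identity in A.4 gives $U_n(\hat\mu)\xrightarrow{p}\infty$. The bootstrap variance is bounded, so $q_n^*(\hat\mu)$ is bounded. ∎

### A.9. Proof of Theorem 4.3

The construction hides many candidate means along a nearly flat direction of $F$. Put
$$L=\frac{\min(D,\log n)}{1000},\qquad a=\sqrt{L/n},\qquad J=\lceil e^{2L}\rceil,\qquad b=n^{-1/20},\qquad\beta=n^{-0.47}.$$

**Step 1. Sign vectors.** We use a second-moment form of soft covering (Wyner, 1975). For $\theta\in\{-1,1\}^D$ or $\theta=0$, let $Q_\theta$ be the law of $n$ independent pairs $(X,\varsigma)$ with $\varsigma=\pm1$ and $\mathbb E(\varsigma\mid X=x)=a\theta_x$. Let $\bar Q$ be the average of $Q_\theta$ over the cube.

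Under $Q_0$, the likelihood ratio of $Q_\theta$ has second moment at most $(1+a^2)^n\le e^L$. For independent uniform $\theta^1,\dots,\theta^J$, it follows that
$$\mathbb E\Big\|J^{-1}\sum_{j=1}^JQ_{\theta^j}-\bar Q\Big\|_{TV}\le(e^L/J)^{1/2}\to0.$$
By Hoeffding's inequality, a uniform sign vector has inner product exceeding $D/8$ in modulus with a given sign vector with probability at most $2e^{-D/128}$. Also $J^2e^{-D/128}\to0$. We can therefore fix $\theta^1,\dots,\theta^J$ so that the total variation distance tends to zero and $|\theta^j\cdot\theta^l|\le D/8$ for $j\ne l$.

Call $\theta$ good if $|\sum_x\theta_x|\le D/8$ and $|\theta\cdot\theta^j|\le D/8$ for all $j$. The same bound shows that the fraction of good vectors tends to one.

**Step 2. Laws on the sphere.** Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1=\chi(0)$. For $0\le j\le J$, put $t_j=2jb=O(n^{-0.048})$ and $o_j=((1-t_j^2)^{1/2},t_j,0)$. Set $\theta^0=0$ and, for $|z|\le1$,
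$$h_x(v)=\sum_{j=1}^J\theta_x^j\,\chi\Big(\frac{v-t_j}b\Big),\qquad\Psi_{x,z,j}(\omega)=\frac{u^2}2-zu+a\,u\,h_x(v)+\frac\beta2|\omega-o_j|^2 .$$
The $C^6$ norms are uniformly bounded because $ab^{-6}\to0$. Under $P_{\theta,j}$, let $Y$ given $X=x$ have density $1+c_0\mathcal D\Psi_{x,a\theta_x,j}$. For a small fixed $c_0$, all densities $1+c_0\mathcal D\Psi_{x,z,j}$ lie in $[1/2,3/2]$.

The function $\Psi_{x,a\theta_x,j}$ vanishes at $o_j$ and is at least $\frac\beta2|\omega-o_j|^2-2a^2$. Thus $\Omega_n$ lies within $O\{(\epsilon_n/\beta)^{1/2}\}=o(n^{-1/100})$ of $o_j$, and $P_{\theta,j}\in\mathcal P_n$ for large $n$.

Since $\theta_x^j=h_x(t_j)$ and $h_x$ is $C/b$-Lipschitz, completing the square in $u$ gives
$$\Psi_{x,a\theta_x^j,j}(\omega)\ge\tfrac12(\beta-Ca^2b^{-2})|\omega-o_j|^2 .$$
As $a^2b^{-2}=o(\beta)$, we have $P_{\theta^j,j}\in\mathcal P_n^0$ for $0\le j\le J$.

**Step 3. Proof of part 2.** Consider $P_{\theta,0}$ with $\theta$ good. In the coordinates $(u,v)$ on $\Omega_n$, $\partial_u\Psi_{x,a\theta_x,0}$ equals $-a\{\theta_x-h_x(v)\}$ plus terms free of $x$. The bumps have disjoint supports, so $(h_x(v))_x=t\theta^j$ for some $j$ and some $t\in[0,1]$. Hence
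$$\operatorname{Var}\{\theta_X-h_X(v)\}\ge1-\tfrac1{64}-2\big(\tfrac18+\tfrac18\big)>\tfrac14 .$$
The formula for $\|g\|^2$ in Example 2 now gives $\Delta_n\ge cL/\sqrt D$, which is of order $\kappa_n$.

Because $\Psi$ is affine in $z$, the law $P_{\theta,0}^{\otimes n}$ is the image of $Q_\theta$ under a Markov kernel that does not depend on $\theta$. This kernel draws $Y_i$ from $1+c_0\mathcal D\Psi_{X_i,\varsigma_i,0}$. Also, the densities of $P_{\theta,j}$ and $P_{\theta,0}$ differ uniformly by $O(\beta t_J)=O(n^{-0.518})$. Their $n$-fold products are therefore $o(1)$ apart in total variation.

By Step 1, the average of $P_{\theta,0}^{\otimes n}$ over good $\theta$ is within $o(1)$ of the null mixture $J^{-1}\sum_{j=1}^JP_{\theta^j,j}^{\otimes n}$. Some good $\theta$ thus has rejection probability at most the size plus $o(1)$. This settles the case $r_n\le c\kappa_n$.

If $r_n\to0$, we use the classical mixture bound (Ingster & Suslina, 2003). Repeat the construction with $h_x=0$, $j=0$ and $L=Cr_n\sqrt D$, calling $\theta$ good when $|\sum_x\theta_x|\le D/8$. We still have $a^2=o(\epsilon_n)$, so the laws belong to $\mathcal P_n$. For $C$ large, good vectors have $\Delta_n\ge r_n$. The law with $\theta=0$ is null, and
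$$1+\chi^2(\bar Q,Q_0)=\mathbb E(1+a^2\,\theta\cdot\theta'/D)^n\le e^{L^2/(2D)}\to1.$$
The same conclusion follows.

**Step 4. Proof of part 1.** Return to the construction of Step 2 and take the null law $P_{0,0}$, whose mean is $o$. For $1\le j\le J$, choose a net point $\tilde o_j$ within $n^{-2}$ of $o_j$. Its excess Fréchet value is $O(\beta t_J^2+n^{-2})=o(\epsilon_n)$. By Lemma A.2, all these points belong to $\hat{\mathcal C}_n$ with probability tending to one.

Let $e=(0,0,1)$. Uniformly in $x$ and $j$,
$$\mathbb E(\mathrm{Log}_{\tilde o_j}Y\mid X=x)=-c_0a\theta_x^j\,e+O(n^{-0.518}).$$
The remainder contributes $O(D^{-1/4}n^{-0.018})$ in norm to $\sqrt n\,g(\tilde o_j)$, while $\max_{\mathcal C_n}\|\xi_n\|=O_p(D^{1/4})$ by Lemma A.4. Put
$$A_j=\sqrt n\,(\mathbb E_n-\mathbb E)\{\theta_X^j\,e\cdot\mathrm{Log}_{\tilde o_j}Y\}.$$
By (3) and Lemma A.3, uniformly in $j$,
$$U_n(\tilde o_j)=U_n(\mu)+D^{-1/2}\{c_0^2L-2c_0\sqrt L\,A_j\}+o_p(1).\tag{8}$$

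The densities are at least $1/2$, the points $\tilde o_j$ tend uniformly to $o$, and distinct $\theta^j$ disagree on at least $7D/16$ coordinates. Hence $\operatorname{Var}A_j$ and $\operatorname{Var}(A_j-A_l)$, $j\ne l$, lie between positive constants that do not depend on $c_0$.

For bounded summands with variances bounded below and $\log J=O(\log n)$, the Kolmogorov distance between $\max_jA_j$ and the maximum of a Gaussian vector with the same covariance tends to zero (Chernozhukov et al., 2013, Corollary 2.1). Sudakov's minoration and Gaussian concentration then give $\max_jA_j\ge c_1\sqrt L$ with probability tending to one, where $c_1$ does not depend on $c_0$. Choose $c_0\le c_1$. By (8),
$$T_n\le U_n(\mu)-c_0^2L/\sqrt D+o_p(1),$$
and $L/\sqrt D\asymp\kappa_n$. ∎
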